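# Tight Bounds for Improper Robust Learning: A Square-Root Law in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lucier, Singer and Syrgkanis minimize the worst of $m$ losses by averaging $T$ answers of an approximate Bayesian oracle, with additive error $O(\sqrt{\log m/T})$. We determine how far this error can be reduced when the average is replaced by an arbitrary function of the $T$ predictions. For cost-sensitive classification with $K$ classes and $m\ge T^{1+\Omega(1)}$, the optimal error is

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\log m}{T}},\ \frac{\sqrt{K\log m}+\log m}{T}\right\}\right).$$

Averaging is therefore optimal among all combination rules when $K\ge T$, and with fewer classes it can be beaten by a factor of about $\sqrt{T/K}$. The lower bound holds for exact oracles. The upper bound holds for approximate oracles and uses a combining circuit of polynomial size. We prove the same square-root law, up to logarithms, for general convex losses in terms of the number of labels.

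## 1 Introduction

Suppose that a classifier must perform well on each of $m$ data distributions, and that we have a training procedure that does well on any one mixture of them. Chen, Lucier, Singer and Syrgkanis [4] showed that such a procedure is enough. They train on $T$ adaptively chosen mixtures and average the predictions. If training is $\alpha$-approximate and $\tau$ is the minimax loss of the model class, the average has worst-case loss at most

$$\alpha\tau+\sqrt{2\ln m/T}.\tag{1}$$

Error $\epsilon$ thus costs about $\epsilon^{-2}\log m$ complete training runs.

As they point out, the average amounts to one layer placed on top of the trained networks. Once the output may leave the model class, however, there is no reason to stop at one layer. A deeper network could, for example, use the pattern of disagreements among the models to infer which distribution an input came from. How many training runs can the best possible top network save?

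In this paper we answer this question. The answer depends on a parameter that is absent from (1): the number of classes.

**Main Results.** We construct $K$-class problems on which every function of $T$ oracle answers has error $\Omega(\sqrt{K\log(m/T)}/T)$, whenever $K$ and $\log m$ are at most $T$. The reduction may know the distributions and use unlimited computation. At $K=T$ this shows that no top network improves (1) by more than a constant factor.

We then give a reduction with error $O((\sqrt{K\log m}+\log m)/T)$. It uses the same oracle as [4] and queries only mixtures of the given distributions. When $m$ is large, the number of calls needed for error $\epsilon$ is therefore

$$\Theta\left(\min\left\{\frac{\log m}{\epsilon^2},\ \frac{\sqrt{K\log m}+\log m}{\epsilon}\right\}\right).$$

These bounds concern oracle calls and the size of the output. We make no claim about the time needed to fit the top network.

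**Technical overview.** In the lower bound, each oracle answer reveals one bit that makes one class profitable. Each class also helps some distributions and hurts others, and these effects cancel when the classes are used evenly. By mixing distributions, an adversary can penalize any half of the classes by about $\sqrt{\log m/K}$. A profit of that size is then worthless until half of the bits are known. We take about $T/K$ disjoint copies of this gadget.

For the upper bound, the obstacle is that a long step toward a new answer affects the $m$ losses unevenly. We maintain a probabilistic model of the label and the source distribution, given the answers so far. From each new answer we subtract a surrogate, built from earlier answers, so that the model expects the step to affect no distribution. If the true effect is uneven, the model was wrong, and the gain from correcting it pays for the step. Subtraction is possible only if the current prediction holds some probability in reserve on each class involved. Paying for $K$ reserves produces the factor $\sqrt K$.

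**Applications.** For ordinary misclassification loss the error is $O(\sqrt{\log m\log(mK)}/T)$, so the square-root law comes from general costs. For any bounded convex loss with $d$ labels the error is $\tilde O(\sqrt d/T)$. For $d\le T$ this is optimal in the worst case, up to logarithms.

**Related work.** Klein and Young [9] proved that sparse mixed strategies in matrix games cannot beat $\sqrt{\log m/T}$ when $m$ is polynomially larger than $T$. This rules out better *weighted averages*, already for two classes, but does not apply to other combination rules. Freund's lower bound for boosting [5] allows arbitrary rules, but relies on the booster seeing only samples of an unknown target.

The work closest to our upper bound is that of Alon, Gonen, Hazan and Moran [1]. They fit $m$ binary-labeled points with $O(\log m/\gamma)$ calls to a weak learner of edge $\gamma$, by allowing arbitrary aggregation. The idea that deeper aggregation can save a quadratic factor is theirs. Their setting corresponds to $K=2$ with every distribution a point mass. Prairie and Tan [12] save calls in another way, by changing the function given to the weak learner.

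Combining models through a learned top layer is known as stacking [14]. Work on multi-distribution learning [2, 15] studies our objective with a focus on sample complexity. Rates near $1/T$ were recently obtained for convex optimization under mismatched norms [3], using geometric structure that our losses need not have. Our model updates are in the spirit of multicalibration [7], and our surrogate is in the spirit of leakage simulation [8]. To our knowledge, neither direction of the dependence on $K$ was known.

## 2 Robust Learning with Stacked Oracle Answers

Let $\mathcal Z$ be a feature space. We take it to be finite to avoid questions of measurability; no bound depends on its size. Predictions lie in a compact convex subset $\mathcal C$ of a Euclidean space. There is a finite set $\mathcal Y$ of labels, and we identify each label with an affine reward function $y:\mathcal C\to[0,1]$. Given distributions $D_1,\dots,D_m$ on $\mathcal Z\times\mathcal Y$, with $m\ge3$, a predictor $h:\mathcal Z\to\mathcal C$ has losses

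$$L_i(h)=1-\mathbb E_i\,[y(h(z))].$$

Here $\mathbb E_i$ is expectation over $(z,y)\sim D_i$. For a distribution $w$ on $[m]$, a subscript $w$ means that we also average over $i\sim w$.

In *$K$-class cost-sensitive classification*, $\mathcal C$ is the simplex $\Delta_K$, a label is a vector $y\in[0,1]^K$, and $y(h)=\langle y,h\rangle$. General convex losses are treated in Section 2.4.

Fix a class $\mathcal H$ of predictors and let $\tau=\inf_{h\in\mathcal H}\max_iL_i(h)$. As in [4], an $\alpha$-approximate Bayesian oracle maps $w$ to some $M(w)\in\mathcal H$ with $L_w(M(w))\le\alpha\inf_{h\in\mathcal H}L_w(h)$. In particular, $L_w(M(w))\le\alpha\tau$. The oracle is *exact* if $\alpha=1$.

**Definition 1 (Stack).** A stack of $h_1,\dots,h_T$ is a predictor $g(z)=F(h_1(z),\dots,h_T(z))$, where $F:\mathcal C^T\to\mathcal C$ is arbitrary. Its *error* is $\max_iL_i(g)-\alpha\tau$.

A reduction knows $D_1,\dots,D_m$, makes at most $T$ adaptive calls, and outputs a stack of the answers. The function $F$ does not see $z$ itself, since otherwise the oracle would be unnecessary. Let $\mathcal E(T,m,K)$ be the best error that a reduction can guarantee over all $K$-class instances, all $\alpha\ge1$ and all $\alpha$-approximate oracles.

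### 2.1 A Lower Bound for Every Stack

We first show that there are instances on which no $T$ answers suffice, however they are chosen and combined.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds. Let $T\ge1$, $K\ge2$, $m\ge CT$ and $\Lambda=\ln(m/T)$. There is a $K$-class instance with $m$ distributions on which every stack of $T$ answers of any exact oracle has error at least*

$$c\,\frac{\sqrt{\min\{T,\Lambda\}\cdot\min\{T,K+\Lambda\}}}{T}.$$

*For every $d\ge2$ there is also an instance with at most $d$ labels on which the error is at least $c\sqrt{\min\{d,T\}}/T$.*

We use the following lemma, proved in Appendix A. Inclusions of this kind are known for random sign vectors [6].

**Lemma 2.** *There is a constant $C_0\ge1$ such that for all integers $n,\ell\ge1$, some set $V\subseteq\{\pm1\}^{n\ell}$ with $|V|\le C_0n2^\ell$ satisfies $\operatorname{conv}V\supseteq[-\rho,\rho]^{n\ell}$, where $\rho=1/(70\sqrt n)$.*

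*Proof of Theorem 1.* Call $\frac12-L_i(h)$ the *advantage* of $h$ on $D_i$.

*The main instance.* Suppose $N=n\ell\le T$. Take $V$ and $\rho$ from Lemma 2, and let $q=\lceil2T/N\rceil\le3T/N$. There are $2N+1$ classes: a class $0$, and the pairs $(a,\omega)\in[N]\times\{\pm1\}$. Each $b\in V$ defines two labels, $y^b$ and $\hat y^b$. Both give class $0$ reward $\frac12$. Writing $\bar b$ for the mean coordinate of $b$, their other rewards are

$$y^b_{(a,\omega)}=\frac12+\frac{b_a-\bar b-\rho}{6},\qquad \hat y^{b}_{(a,\omega)}=\frac12+\frac{\omega b_a}{3}.$$

These lie in $[0,1]$.

There is one distribution $D_{j,b}$ for each copy $j\in[q]$ and each $b\in V$. It draws a uniform $x\in\{\pm1\}^N$ and sets $z=(j,x)$. It then draws $\chi\in V$ with $\mathbb E[\chi\mid x]=\rho x$, which Lemma 2 allows. The label is $y^b$ or $\hat y^\chi$, each with probability $\frac12$. Thus

$$\mathbb E_{j,b}\big[y_{(a,\omega)}\mid x\big]=\frac12+\frac{b_a-\bar b-\rho+2\rho\,\omega x_a}{12}.\tag{2}$$

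The instance has at most $3C_0T2^\ell$ distributions and at most $2C_0n2^\ell$ labels.

Let $h_{j,a}$ predict $(a,x_a)$ on copy $j$ and class $0$ elsewhere. Its advantage is $(b_a-\bar b+\rho)/12$ on $D_{j,b}$, and zero on the other copies. The uniform average $\bar h$ of these $qN$ predictors therefore has advantage $\rho/(12q)$ on every distribution.

Let $h^*$ be the midpoint of $\bar h$ and the constant prediction of class $0$, and put $\mathcal H=\{h_{j,a}\}_{j,a}\cup\{h^*\}$. Then $\tau\le\frac12-\rho/(24q)$. For every $w$, some $h_{j,a}$ is at least as good as $\bar h$, and hence strictly better than $h^*$. An exact oracle never returns $h^*$.

Now fix $T$ answers. For some copy $j$, the set $S=\{a:h_{j,a}\text{ was returned}\}$ has size at most $T/q\le N/2$. On this copy every stack is a function of $x_S$. Define $u_a=-\rho$ for $a\in S$ and $u_a=\rho$ otherwise, so that $\bar u\ge0$. By Lemma 2 there is a mixture $w$ of the distributions $D_{j,b}$ under which $b$ has mean $u$. Under this mixture $b$ and $x$ are independent, so (2) gives

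$$\mathbb E_w\big[y_{(a,\omega)}\mid x_S\big]-\frac12=\frac{u_a-\bar u-\rho+2\rho\,\omega x_a\mathbf 1[a\in S]}{12}\le-\frac{\bar u}{12}\le0.$$

No class has conditional reward above $\frac12$, so every stack $g$ has $L_w(g)\ge\frac12$. Its error is at least

$$\frac{\rho}{24q}\ge\frac{\sqrt{N\ell}}{5040\,T}.\tag{3}$$

*A binary instance.* For small $K$ we use a standard set cover gap. Let $1\le\ell\le T$ and $q=\lceil T/\ell\rceil\le 2T/\ell$. There is one distribution for each $j\in[q]$ and each $\ell$-subset $B$ of $[2\ell]$, at most $2T4^\ell$ in all. It draws a uniform bit $x$, sets $z=(j,B,x)$, and gives reward $1$ to class $x$ and reward $0$ to the other class.

For $a\in[2\ell]$, let $h_{j,a}$ predict $x$ on inputs $(j,B,x)$ with $a\in B$, and class $0$ elsewhere. The uniform average of these predictors has advantage $1/(4q)$ everywhere. Define $h^*$ and $\mathcal H$ as before. Given $T$ answers, some copy receives at most $\ell$ of them, and some $B$ avoids all their indices. On that distribution every stack is constant and has loss at least $\frac12$. The error is at least

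$$\frac1{8q}\ge\frac{\ell}{16T}.\tag{4}$$

*Parameters.* Either instance can be padded with repeated distributions and with classes of reward zero. Take $C=(12C_0)^2$ and

$$\ell=\min\{T,\lfloor\log_4(m/(3C_0T))\rfloor\},\qquad K'=\min\{T,\lfloor(K-1)/2\rfloor\}.$$

Then $\ell\ge1$ and $\ell\ge\min\{T,\Lambda/3\}$, and both instances have at most $m$ distributions. If $K'\ge\ell$, use (3) with $n=\lfloor K'/\ell\rfloor$. Otherwise use (4). In both cases the error is $\Omega(\sqrt{\ell\max\{K',\ell\}}/T)$. Since $\max\{K',\ell\}\ge\frac17\min\{T,K+\Lambda\}$, the first claim follows.

For the second claim take $\ell=1$. Use (3) with $n=\min\{T,\lfloor d/(4C_0)\rfloor\}$ if this number is positive, and use (4) otherwise. ∎

The theorem applies to every run of a randomized reduction. For the benchmark of distributions over $\mathcal H$ [4, Appendix D], we may delete $h^*$. The bound then holds for every stack of $T$ members of $\mathcal H$, regardless of how they were found.

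### 2.2 Improper Robust Learning with Barriers

Our reduction needs a potential on $\mathcal C$ that rewards keeping room to move. We state the required properties here and give two examples in the following subsections.

**Definition 2 (Barrier).** A barrier of size $\nu\ge1$ at scale $s\in(0,1]$ consists of:

- a convex set $\mathcal C^\circ\subseteq\mathcal C$ and a function $R:\mathcal C^\circ\times\mathcal Y\to[0,\infty)$ that is convex in its first argument;
- for each $g\in\mathcal C^\circ$, a compact convex set $C_g$ with $g\in C_g\subseteq\mathcal C$;
- affine functions $\sigma=\sigma_{g,y}:C_g\to[0,1]$ with $\sigma(g)\le s\nu$.

The following must hold for all $g\in\mathcal C^\circ$, $y\in\mathcal Y$ and $0\le\gamma\le\frac18$.

**(B1)** If $f,f'\in C_g$, then $g'=g+\gamma s(f-f')$ lies in $\mathcal C^\circ$ and
$$R(g',y)-R(g,y)\le-\gamma\big(\sigma(f)-\sigma(f')\big)+2\gamma^2\big(\sigma(f)+\sigma(f')\big).$$

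**(B2)** For each $h\in\mathcal C$ there is $h^\flat\in C_g$, depending only on $g$ and $h$, such that $g'=g+\gamma s(h-h^\flat)$ lies in $\mathcal C^\circ$ and
$$R(g',y)-R(g,y)\le\gamma s\nu-\tfrac\gamma8\big(y(h)-y(h^\flat)\big)_+.$$

**(B3)** For each $h\in\mathcal C$ there is $h^\circ\in\mathcal C^\circ$, depending only on $h$, with $R(h^\circ,y)\le\nu$ and $y(h^\circ)\ge y(h)-s$.

Informally, $C_g$ holds the predictions that can safely be subtracted from $g$. By (B2), the barrier pays for a step toward any other prediction.

**Theorem 3.** *Suppose there is a barrier of size $\nu$ at every scale $s\in[1/T,1/\nu]$, and let $\Gamma=\nu+\ln(m|\mathcal Y|)$. Then $T$ calls to an $\alpha$-approximate Bayesian oracle suffice to find a stack $g$ with*

$$\max_iL_i(g)\le\alpha\tau+10^5\,\frac{\sqrt{\Gamma\ln m}}{T}.$$

The reduction runs in phases, each of which halves the error bound. A phase has a parameter $\epsilon\le\frac1{12}$ and sets

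$$\lambda=\frac\epsilon{\ln m},\qquad\mu=\frac\epsilon\Gamma,\qquad s=\sqrt{\lambda\mu},\qquad r=\frac\mu s.$$

It uses the barrier at scale $s$. Note that $\mu\le s\le\lambda\le\epsilon$, that $r\le1$, and that $s^2/\lambda=\mu$.

**The potential.** A *state* is a predictor $g:\mathcal Z\to\mathcal C^\circ$ together with a *model* $Q(\cdot,\cdot\mid z)$, which is a positive probability distribution on $[m]\times\mathcal Y$. Both will depend on $z$ only through the answers received so far. Define

$$S_i=L_i(g)+\mu\,\mathbb E_i\big[R(g(z),y)-\ln Q(i,y\mid z)\big],\qquad\Psi=\lambda\ln\sum_ie^{S_i/\lambda},\qquad w_i\propto e^{S_i/\lambda}.$$

Then $L_i(g)\le S_i\le\Psi$. Suppose an update raises each $S_i$ by at most $\kappa+\Delta_i$, where $|\Delta_i|\le\lambda$. Since $e^t\le1+t+t^2$ for $|t|\le1$, it raises $\Psi$ by at most

$$\kappa+\sum_iw_i\left(\Delta_i+\Delta_i^2/\lambda\right).\tag{5}$$

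The *reset* of a predictor $g$ is the state with predictor $g(z)^\circ$ and uniform model. By (B3), its scores satisfy

$$S_i^\circ\le L_i(g)+s+\mu\Gamma\le L_i(g)+2\epsilon.\tag{6}$$

Call a predictor $f$ *admissible* if $f(z)\in C_{g(z)}$ for all $z$. We abbreviate $y(f(z))$ to $y(f)$ and $\sigma_{g(z),y}(f(z))$ to $\sigma(f)$, and put

$$U_i(f)=r\,\mathbb E_i\,\sigma(f)\in[0,r],\qquad P_i(f)=1-L_i(f)+U_i(f)\in[0,2].$$

We have $U_i(g)\le\mu\nu\le\epsilon$. For admissible $f$ and $f'$, (B1) shows that replacing $g$ by $g+\gamma s(f-f')$ raises $S_i$ by at most

$$-\gamma s\big(P_i(f)-P_i(f')\big)+2\gamma^2s\big(U_i(f)+U_i(f')\big).\tag{7}$$

**Stable states.** At each $z$ the model defines $m+1$ affine functions on $C_{g(z)}$:

$$\phi_0(f)=\sum_{j,y}Q(j,y\mid z)\,\sigma(f),\qquad\phi_j(f)=\sum_yQ(j,y\mid z)\big(y(f)+r\sigma(f)\big)\quad(j\in[m]).$$

For $\theta\in\mathbb R^{m+1}$, let $f_\theta(z)$ maximize $\sum_{j=0}^m\theta_j\phi_j$ over $C_{g(z)}$. Ties are broken by a fixed rule, so $f_\theta(z)$ depends on $z$ only through the state. The state is *stable* if

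- **(S1)** $P_w(f_\theta)\le P_w(g)+\epsilon$ for every $\theta$, and
- **(S2)** $S_w\le L_w(g)+3\epsilon$.

The potential $\Psi$ equals $S_w$ plus $\lambda$ times the entropy of $w$. Hence a stable state satisfies

$$\Psi\le L_w(g)+4\epsilon.\tag{8}$$

**Lemma 4.** *If $\Psi\le2$ and the state is not stable, then an update that makes no oracle call lowers $\Psi$ by at least $s\epsilon^2/32$.*

*Proof.* Suppose $f_\theta$ violates (S1). Apply (7) with $f=f_\theta$, $f'=g$ and $\gamma=\epsilon/16$. In (5) take $\kappa=4\gamma^2s$ and $\Delta_i=-\gamma s(P_i(f_\theta)-P_i(g))$. The change in $\Psi$ is at most $-\gamma s\epsilon+8\gamma^2s=-s\epsilon^2/32$.

Suppose instead that (S2) fails. Move the state a fraction $\eta=s\epsilon/16$ of the way to the reset of $g$. The scores are convex in the state, so we may take $\kappa=0$ and $\Delta_i=\eta(S_i^\circ-S_i)$. Then $|\Delta_i|\le2\eta$, and $\sum_iw_i\Delta_i\le-\eta\epsilon$ by (6). The change in $\Psi$ is at most $-\eta\epsilon+4\eta^2/\lambda\le-s\epsilon^2/32$. ∎

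The next lemma is the main step. It says that an oracle call gains more than a free update, by a factor of order $1/\epsilon$. Its proof is in Appendix B.

**Lemma 5.** *If the state is stable and $L_w(h)\le L_w(g)-5\epsilon$, then there is an update that lowers $\Psi$ by at least $s\epsilon/200$. The new state at $z$ is a function of $h(z)$ and the old state at $z$.*

> **Algorithm 1: One Phase of Robust Stacking**
>
> **Input:** a stack $g$, an oracle $M$, a parameter $\epsilon$.
>
> Start from the reset of $g$, and repeat $\lceil2400/s\rceil$ times:
> 1. Apply Lemma 4 until the state is stable.
> 2. Set $h=M(w)$.
> 3. If $L_w(h)>L_w(g)-5\epsilon$, stop. Otherwise apply Lemma 5.
>
> **Output:** the current predictor $g$.

*Proof of Theorem 3.* We claim that Algorithm 1 turns error at most $18\epsilon$ into error at most $9\epsilon$. By (6), initially $\Psi\le\max_iL_i(g)+3\epsilon\le\min\{2,\alpha\tau+21\epsilon\}$. The potential is nonnegative and never increases, so Lemma 4 is applied at most $64/(s\epsilon^2)$ times. If the algorithm stops in step 3, then (8) gives

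$$\Psi\le L_w(h)+9\epsilon\le\alpha\tau+9\epsilon.$$

Otherwise Lemma 5 lowers $\Psi$ by at least $12\epsilon$ in total, which gives the same bound. Since $\max_iL_i(g)\le\Psi$, the claim follows.

If $T<2\Gamma$, the theorem follows from (1). Otherwise, first apply (1) with $\lceil\Gamma\rceil$ calls. The resulting error is at most $18\epsilon_0$, where $\epsilon_0=\frac1{12}\sqrt{\ln m/\Gamma}$. Then run phases $p=0,1,\dots$ with $\epsilon_p=2^{-p}\epsilon_0$, whose scales are $s_p=2^{-p}/(12\Gamma)$.

At most $4802/s_p$ calls are made up to the end of phase $p$. We run a phase only if this number is at most $T$, so every scale used lies in $[1/T,1/\nu]$. If $p$ is the first phase that is not run, then $s_p<4802/T$, and the error is at most

$$18\epsilon_p=18s_p\sqrt{\Gamma\ln m}\le10^5\sqrt{\Gamma\ln m}/T.\qquad∎$$

### 2.3 Robust Cost-Sensitive Classification

On the simplex there is a bounded barrier, which lets us match Theorem 1 without losing any logarithm.

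**Theorem 6.** *Consider a $K$-class instance in which every label satisfies $\sum_ay_a\le k$, where $k\ge1$. Then $T$ oracle calls yield a stack with error*

$$O\left(\frac{\sqrt{(k+\log(m|\mathcal Y|))\log m}}{T}\right).$$

*Its combining function is an arithmetic circuit with comparisons, of size $\mathrm{poly}(m,K,|\mathcal Y|,T)$.*

*Proof.* Let $\mathcal C^\circ=\Delta_K$, and write $e_a$ for its vertices. Call class $a$ *heavy* for $g$ if $g_a\ge s$, and *light* otherwise. Define

$$R(g,y)=\sum_a\frac{s\,y_a}{s+g_a},\qquad\sigma(f)=\sum_ay_af_a\Big(\frac s{s+g_a}\Big)^2,\qquad C_g=\operatorname{conv}\big(\{g\}\cup\{e_a:a\text{ heavy}\}\big).$$

We check that this is a barrier of size $k$. We have $R\le k$ and $\sigma(g)\le sk/4$, and (B3) holds with $h^\circ=h$. For $x\ge0$ and $x+t\ge0$,

$$\frac s{s+x+t}-\frac s{s+x}=-\frac{st}{(s+x)^2}+\frac{st^2}{(s+x)^2(s+x+t)}\le\frac{-st+t^2}{(s+x)^2}.$$

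Let $f,f'\in[0,1]^K$, so that $(f_a-f'_a)^2\le f_a+f'_a$. If $g'=g+\gamma s(f-f')$ is nonnegative, it follows that

$$R(g',y)-R(g,y)\le-\gamma\big(\sigma(f)-\sigma(f')\big)+\gamma^2\big(\sigma(f)+\sigma(f')\big).\tag{9}$$

Every $f'\in C_g$ satisfies $sf'\le g$ coordinatewise, so (B1) holds.

For (B2), let $v$ be the restriction of $h$ to the light classes, and put $h^\flat=h-v+\|v\|_1g\in C_g$. Apply (9) with $f=v$ and $f'=\|v\|_1g$. Since $v$ is supported on light classes,

$$\sigma(v)\ge\tfrac14\langle y,v\rangle\ge\tfrac14\langle y,h-h^\flat\rangle_+.$$

The change in $R$ is at most $-\frac78\gamma\sigma(v)+\frac98\gamma\sigma(g)$, which gives (B2). The error bound now follows from Theorem 3.

The reduction makes $O(T^3)$ updates in each of $O(\log T)$ phases. Each update in Lemmas 4 and 5 computes the new state at $z$ by $\mathrm{poly}(m,K,|\mathcal Y|)$ arithmetic operations and comparisons. In particular, $f_\theta(z)$ is found by comparing at most $K+1$ points. All expectations enter as constants. This bounds the size of the circuit. ∎

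For misclassification loss we have $k=1$ and $|\mathcal Y|=K$, so the error is $O(\sqrt{\log m\log(mK)}/T)$. For general costs we obtain our main result.

**Corollary 7.** *Fix $\delta>0$, and let $C$ be the constant of Theorem 1. For all $T\ge1$, $K\ge2$ and $m\ge CT^{1+\delta}$,*

$$\mathcal E(T,m,K)=\Theta\left(\min\left\{1,\ \sqrt{\frac{\log m}T},\ \frac{\sqrt{K\log m}+\log m}T\right\}\right).$$

*The constants depend only on $\delta$, and the upper bound holds for every $m$.*

*Proof.* The lower bound is Theorem 1, since $\ln(m/T)\ge\frac\delta{1+\delta}\ln m$. The first upper bound is trivial, and the second is (1).

For the third, suppose $|\mathcal Y|>2^K$. Replace each label $y$ by a random vector in $\{0,1\}^K$ with mean $y$. This changes the loss of no predictor. We may therefore apply Theorem 6 with $k=K$ and $|\mathcal Y|\le2^K$. ∎

The same rounding applies to the hard instances. Corollary 7 thus holds for a single natural loss: each example has a set of correct classes, and a prediction costs $1$ if it lies outside that set.

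### 2.4 Robust Learning with General Convex Losses

Finally, let predictions lie in a compact convex set $\mathcal A$, and suppose there are $d$ labels. Let $L_i(h)=\mathbb E_i\,\ell(h(z),y)$, where each $\ell(\cdot,y):\mathcal A\to[0,1]$ is continuous and convex.

**Theorem 8.** *For every such loss, $T$ oracle calls yield a stack with error*

$$O\left(\frac{\sqrt{(d\log(2T)+\log m)\log m}}T\right).$$

Together with (1) and Theorem 1, this shows that the worst-case error over losses with $d$ labels is $\sqrt{\min\{d,T\}}/T$, up to factors logarithmic in $m$ and $T$, whenever $m\ge CT$.

*Proof.* Let $\mathcal C$ be the set of $c\in[0,1]^d$ for which some $a\in\mathcal A$ satisfies $c_y\le1-\ell(a,y)/2$ for all $y$. This set is compact and convex, and it contains $[0,\frac12]^d$. Put $y(c)=c_y$, and map each prediction $a$ to $(1-\ell(a,y)/2)_y$. This halves every loss. Conversely, any stack with values in $\mathcal C$ gives a stack with values in $\mathcal A$ whose losses are at most twice as large. It therefore suffices to find a barrier on $\mathcal C$ of size $O(d\log(2T))$.

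The interior $\mathcal C^\circ$ has a self-concordant barrier $R$ with parameter $1\le\vartheta=O(d)$ [11]. Normalize it so that $\min R=R(g_0)=0$, and write $\|\cdot\|_g$ for its Hessian norm at $g$. We use three standard facts [10, Chapter 4], valid for $g,g'\in\mathcal C^\circ$ and $f\in\mathcal C$:

1. $\langle\nabla R(g),f-g\rangle\le\vartheta$. By integration, $R((1-t)g+tf)\le R(g)+\vartheta\ln\frac1{1-t}$ for $0\le t<1$.
2. If $\|v\|_g\le\frac12$, then $g+v\in\mathcal C^\circ$ and $R(g+v)\le R(g)+\langle\nabla R(g),v\rangle+\|v\|_g^2$.
3. $\langle\nabla R(g')-\nabla R(g),g'-g\rangle\ge\|g'-g\|_g^2/(1+\|g'-g\|_g)\ge\|g'-g\|_g-1$.

Applying facts 1 and 3 at $g'=(g+f)/2$ gives $\|f-g\|_g\le\langle\nabla R(g),g-f\rangle+4\vartheta$. Let $\nu=\vartheta(6+\ln T)$ and $s\in[1/T,1/\nu]$, and define

$$\sigma(f)=s\big(\langle\nabla R(g),g-f\rangle+4\vartheta\big),\qquad C_g=\{f\in\mathcal C:\sigma(f)\le1\}.$$

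Then $\sigma(f)\ge s\|f-g\|_g$, and $\sigma(g)=4\vartheta s<s\nu\le1$.

For (B1), the step has norm at most $\gamma(\sigma(f)+\sigma(f'))\le2\gamma$, so fact 2 applies. For (B3), take $h^\circ=(1-s)h+sg_0$ and use fact 1.

For (B2), take $h^\flat=h$ if $h\in C_g$. Otherwise take $h^\flat=g$, and let $f$ be the point of the segment $[g,h]$ with $\sigma(f)=1$. By (B1), moving from $g$ to $g+\gamma s(f-g)$ changes $R$ by at most $-\gamma/2+4\gamma\vartheta s$. From there, $g+\gamma s(h-g)$ is reached by moving at most a fraction $\gamma s$ of the way to $h$. By fact 1 this adds at most $2\gamma\vartheta s$. The total change is at most $\gamma s\nu-\gamma/2$, which gives (B2). ∎

# Supplementary Material

## A Small Sets of Sign Vectors

*Proof of Lemma 2.* Let $v$ be uniform on $\{\pm1\}^n$, and let $a$ be a unit vector. Then $\mathbb E\langle v,a\rangle^2=1$ and $\mathbb E\langle v,a\rangle^4\le3$. The Paley–Zygmund inequality and symmetry give $\Pr[\langle v,a\rangle\ge1/\sqrt2]\ge1/24$.

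Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By uniform convergence [13], there is a multiset $V_0$ of at most $C_0n$ sign vectors on which every halfspace has frequency within $1/48$ of its probability. Hence, for all $a\in\mathbb R^n$,

$$\frac1{|V_0|}\sum_{v\in V_0}|\langle v,a\rangle|\ge\frac{\|a\|_2}{48\sqrt2}\ge\rho\|a\|_1.$$

Let $V=\{(\omega_1v,\dots,\omega_\ell v):v\in V_0,\ \omega\in\{\pm1\}^\ell\}$. For $a=(a^1,\dots,a^\ell)\in\mathbb R^{n\ell}$,

$$\max_{b\in V}\langle b,a\rangle=\max_{v\in V_0}\sum_{p=1}^\ell|\langle v,a^p\rangle|\ge\rho\|a\|_1.$$

The right side is the support function of $[-\rho,\rho]^{n\ell}$, which proves the inclusion. ∎

## B Progress from One Oracle Call

*Proof of Lemma 5.* Set $\gamma=10^{-2}$ and $\beta=10^{-3}$. Let $f(z)=h(z)^\flat\in C_{g(z)}$ be given by (B2). We distinguish two cases, according to how much is lost in passing from $h$ to $f$.

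**Case 1: $L_w(h)\le L_w(f)-2\epsilon$.** Let $\delta=y(h)-y(f)\in[-1,1]$. Then $\mathbb E_w\delta\ge2\epsilon$, and in particular $\mathbb E_w|\delta|\le2\mathbb E_w\delta_+$. Replace $g$ by $g+\gamma s(h-f)$. By (B2) and $\mu\nu\le\epsilon$, we may apply (5) with

$$\kappa=\gamma s\epsilon,\qquad\Delta_i=-\gamma s\,\mathbb E_i\delta-\tfrac{\gamma\mu}8\,\mathbb E_i\delta_+.$$

Since $|\Delta_i|\le2\gamma s\,\mathbb E_i|\delta|\le\lambda$, we have

$$\sum_iw_i\Delta_i^2/\lambda\le4\gamma^2\mu\,\mathbb E_w|\delta|\le\tfrac{\gamma\mu}8\,\mathbb E_w\delta_+.$$

The change in $\Psi$ is therefore at most $\gamma s\epsilon-2\gamma s\epsilon=-s\epsilon/100$.

**Case 2: $L_w(h)>L_w(f)-2\epsilon$.** Now the admissible predictor $f$ satisfies $L_w(f)\le L_w(g)-3\epsilon$.

*The surrogate.* For admissible $f'$, let $\Phi(f')=(\mathbb E_w\phi_j(f'))_{j=0}^m$. For every $\theta$, pointwise maximality gives $\langle\theta,\Phi(f)\rangle\le\langle\theta,\Phi(f_\theta)\rangle$. Thus $\Phi(f)$ lies in the closed convex hull of the points $\Phi(f_\theta)$. By Carathéodory's theorem, some convex combination $\tilde f$ of at most $m+2$ predictors $f_\theta$ satisfies

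$$\|\Phi(f)-\Phi(\tilde f)\|_1\le\epsilon.\tag{10}$$

The predictor $\tilde f$ is admissible. By (S1), $P_w(\tilde f)\le P_w(g)+\epsilon\le1-L_w(g)+2\epsilon$.

Define two functions of $(z,y)$:

$$G=\sigma(f)-\sigma(\tilde f)\in[-1,1],\qquad F=y(f)-y(\tilde f)+rG\in[-2,2].$$

Let $X_i=\mathbb E_iF=P_i(f)-P_i(\tilde f)$, and put

$$J=\sum_iw_iX_i^2,\qquad B=\epsilon+U_w(f),\qquad W=U_w(\tilde f),\qquad I=\mu J+sW.$$

The bounds on $L_w(f)$ and $P_w(\tilde f)$ give

$$\sum_iw_iX_i\ge B.\tag{11}$$

*The update.* Define $\xi(j,z,y)=\beta\big(X_jF(z,y)-G(z,y)\big)$, so that $|\xi|\le5\beta$. Let $t=\xi-8\xi^2$ and $\zeta(z)=\sum_{j,y}Q(j,y\mid z)\,t(j,z,y)$. The new state is

$$g'=g+\gamma s(f-\tilde f),\qquad Q'=Q\cdot\frac{1+t}{1+\zeta}.$$

We have $t^2\le2\xi^2$, and hence $-\ln(1+t)\le-t+t^2\le-\xi+10\xi^2$. Also $\ln(1+\zeta)\le\zeta$. Together with (7), this shows that $S_i$ rises by at most $\Delta_i=a_i+b_i+c_i+d_i$, where

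$$a_i=-\gamma sX_i,\qquad b_i=2\gamma^2s\big(U_i(f)+U_i(\tilde f)\big),\qquad c_i=\mu\,\mathbb E_i[-\xi+10\xi^2],\qquad d_i=\mu\,\mathbb E_i\zeta.$$

In $c_i$, the function $\xi$ is evaluated at $j=i$. Each term has absolute value at most $\lambda/4$, so (5) applies with $\kappa=0$. For a vector $u\in\mathbb R^m$, write $[u]=\sum_iw_i(u_i+4u_i^2/\lambda)$. By Cauchy–Schwarz, $\Psi$ rises by at most $[a]+[b]+[c]+[d]$.

*The change in the predictor.* By (11), $[a]\le-\gamma sB+4\gamma^2\mu J$. Since $0\le b_i\le\lambda/4$, we have $[b]\le2\sum_iw_ib_i\le4\gamma^2s(B+W)$. Hence

$$[a]+[b]\le-\gamma sB+4\gamma^2(I+sB).\tag{12}$$

*The gain of the model.* We have $\mathbb E_wG=(U_w(f)-W)/r$ and $G^2\le\sigma(f)+\sigma(\tilde f)$. Using $\mu/r=s$, we obtain

$$\mu\,\mathbb E_w\xi\ge\beta(I-sB),\qquad\mu\,\mathbb E_w\xi^2\le2\beta^2\big(4\mu J+s(B+W)\big)\le8\beta^2(I+sB).$$

Jensen's inequality gives $c_i^2\le2\mu^2\mathbb E_i\xi^2$. Since $\mu\le\lambda$,

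$$[c]\le-\mu\,\mathbb E_w\xi+18\mu\,\mathbb E_w\xi^2\le-\beta(I-sB)+144\beta^2(I+sB).\tag{13}$$

*The normalization.* By the definition of $\Phi$ and (10),

$$\mathbb E_w\sum_{j,y}Q\,\xi=\beta\sum_{j=1}^mX_j\big(\Phi_j(f)-\Phi_j(\tilde f)\big)-\beta\big(\Phi_0(f)-\Phi_0(\tilde f)\big)\le2\beta\epsilon.$$

Let $A=\mathbb E_w\sum_{j,y}Q\,\xi^2$. Then $\sum_iw_id_i\le2\beta\mu\epsilon-8\mu A$. Jensen's inequality and $t^2\le2\xi^2$ give $\sum_iw_id_i^2\le2\mu^2A$. Hence

$$[d]\le2\beta\mu\epsilon\le2\beta sB.\tag{14}$$

Adding (12), (13) and (14), the change in $\Psi$ is at most

$$\big(-\gamma+4\gamma^2+3\beta+144\beta^2\big)\,sB+\big(4\gamma^2-\beta+144\beta^2\big)\,I.$$

The first coefficient is below $-1/200$, and the second is negative. Since $B\ge\epsilon$ and $I\ge0$, the potential falls by at least $s\epsilon/200$. ∎
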